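# A Universal Convergent Algorithm for Collaborative Filtering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recommendation algorithm is *convergent* if its utility approaches that of an omniscient algorithm, while the data it needs from each user stays independent of the number of items. Kleinberg and Sandler asked how general a model can be and still admit such an algorithm. Known answers are sufficient conditions, such as balance and independence of the hidden clusters.

We answer the question for all mixture models. Convergence is possible exactly when any two statistically indistinguishable users can be served well by a common item. Moreover, a single polynomial-time algorithm, which is not told the clusters, converges whenever any algorithm does. For every fixed $\eta>0$ and every model with $k$ clusters, its loss is within a factor of about $k^\eta$ of the best worst-case loss of an algorithm that knows the clusters, using histories about $k$ times as long. A statistical query lower bound gives evidence that $k^\eta$ cannot be improved to $k^{o(1)}$.

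**Keywords:** collaborative filtering, mixture model, calibration, statistical queries

## 1. INTRODUCTION

**When Is Convergence Possible?** A recommendation system sees many users but learns little about each one. Following Kumar et al. [17], Kleinberg and Sandler [15] asked when such data can support recommendations nearly as good as those based on full knowledge of every user. They gave a convergent algorithm for disjoint weighted clusters. They also showed that none exists for the full mixture model of Hofmann and Puzicha [9].

Their positive results for mixtures use two parameters. One is the ratio $\mathcal W$ between the largest and the smallest of the clusters' top item weights. The other is $\Gamma=\min_{x\ne0}\|Wx\|_1/\|x\|_1$, where $W$ is the matrix of clusters. Bounds on both suffice when $W$ is known [15]. The same authors later treated unknown $W$, under a further nondegeneracy condition on the users [16].

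These conditions make it possible to estimate a user's utilities. Choosing a good item can be much easier than that, and neither condition is necessary. We therefore ask two questions. Which models admit convergence at all? And can it always be achieved efficiently without knowing the model?

**The Basic Model.** We use the mixture model, with the objective of [15].

- *Items, clusters and users.* There are $N\ge2$ items. The clusters are $k$ distributions on the items, which form the columns of $W$. Let $K$ be their convex hull. Each of $M$ users $u$ has an arbitrary distribution $P_u\in K$. Our algorithm uses only that $W$ has rank at most $k$, so we assume $k\le N$.
- *Histories.* The history of $u$ is a sequence of independent selections from $P_u$.
- *Recommendations.* An algorithm sees the histories and chooses an item $i_u$ for each user. Its utility is $\sum_uP_u(i_u)$. Write $g(v)=\max_iv(i)$ and $\mathrm{OPT}=\sum_ug(P_u)$. The algorithm's *loss* is one minus the ratio of its expected utility to $\mathrm{OPT}$.

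For nonnegative vectors, the Hellinger distance is given by $H^2(a,b)=\frac12\sum_i(\sqrt{a(i)}-\sqrt{b(i)})^2$. Call $a,b\in K$ *$s$-twins* if $H^2(a,b)\le1/(8s)$. A history of length $s$ cannot reliably tell twins apart. Define

$$\omega_s(W)=\max_{s\text{-twins }a,b}\left(1-\frac{g(a+b)}{g(a)+g(b)}\right).$$

This is the largest fraction of utility lost when two twins must receive the same item. It lies in $[0,\frac12]$ and is nonincreasing in $s$.

**Our Results.** The main theorem says that twins are essentially the only obstacle to good recommendations, whether statistical or computational.

THEOREM 1.1. *There are an absolute constant $C$ and an algorithm, with inputs $k$, $s$, $\delta\in(0,\frac14]$ and $\eta\in(0,1]$, for which the following holds. Take any model $W$ with at most $k$ clusters and any population of $M\ge(Ns/\delta)^{C/\eta}$ users, with histories of length at least $C\eta^{-1}ks\log(ks/\delta)$. The algorithm runs in time $M(Ns/\delta)^{C/\eta}$, and its loss is at most*

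$$C\eta^{-1}k^\eta\,\varepsilon\log(2/\varepsilon),\qquad\text{where }\varepsilon=\omega_s(W)+\delta .$$

A standard two-point argument gives the converse.

PROPOSITION 1.2. *Fix $W$, $s$ and $M$. Every algorithm that uses histories of length $s$, even one that knows $W$ and has unlimited time, has loss at least $\omega_s(W)/2$ on some population of $M$ users.*

Call an algorithm *convergent* on a family $\mathcal F$ of models if, for each $k$ and $\gamma>0$, some history length $s(k,\gamma)$ gives loss at most $\gamma$ on every $k$-cluster member of $\mathcal F$ and every sufficiently large population.

COROLLARY 1.3. *For any family $\mathcal F$, the following are equivalent.*

*(a) Some algorithm that is given $W$ and unlimited time is convergent on $\mathcal F$.*

*(b) For each $k$, $\omega_s(W)\to0$ as $s\to\infty$, uniformly over the $k$-cluster members of $\mathcal F$.*

*(c) The algorithm of Theorem 1.1, with suitable inputs, is convergent on $\mathcal F$.*

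*If (a) holds with histories of length $\mathrm{poly}(k,1/\gamma)$, then so does (c), with $\mathrm{poly}(N,k,1/\gamma)$ users and polynomial time.*

The corollary covers models with $\Gamma=0$ and unbounded $\mathcal W$. It also covers models in which a user's utilities cannot be estimated to within any constant factor. Section 5 gives an example, and shows that bounded $\mathcal W$ and $1/\Gamma$ is a special case.

Our last result concerns the factor $k^\eta$. A *statistical query* algorithm [13] asks for population averages of $[-1,1]$-valued functions of a history, and receives answers that are correct up to a given tolerance. It then outputs a rule that maps histories to items.

THEOREM 1.4. *For every integer $C\ge1$ there is $c>0$ such that the following holds for infinitely many $k$. There is a family of instances with at most $k$ clusters, $N\ge k$ items and $\omega_{16k^2}\le k^{-c}$. Every statistical query algorithm that uses histories of length at most $k^C$ and makes at most $N^C$ queries of tolerance $N^{-C}$ has loss at least $1-k^{-c}$ on one of them, for some valid answers.*

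So no polynomial statistical query algorithm can guarantee loss $k^{o(1)}\varepsilon^{\Omega(1)}$. For unrestricted algorithms this is evidence and not a proof. Our own algorithm, as written, inspects individual users.

We have not tried to reduce the exponents. We treat eigenvector computations and convex programs as polynomial-time primitives and ignore round-off.

**Further related work.** Arora et al. [1] infer a user's mixture from a short history under a weaker condition number than $\Gamma$, when $W$ is known. Li et al. [19] and Jain and Orlitsky [11] learn low-rank models in $L_1$ with no condition on the clusters. The method of [19] uses exponentially many users in $k$. Small $L_1$ error does not by itself give good recommendations, since the best item may have probability far below the error.

Two-point moduli govern the estimation of a linear functional over a *known* convex set [4, 12], as well as choices between two actions [21]. In our problem the convex set is unknown and need not be identifiable. There are also many actions, and the loss is relative.

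The algorithm uses the update scheme of multicalibration [8], with polynomial tests as in [7] and tests of the predictor's own decision as in [6, 22]. Kiyani et al. [14] study the best decision given a partly calibrated forecast; our comparison is with the omniscient optimum. We also borrow outlier removal [2, 5], sum-of-squares reweighting [18], and the bracketing analysis of maximum likelihood [20]. The merging step in Lemma 4.2 is familiar from approximately convex functions [10]. The lower bound hides a moment-matching distribution, in the manner of [3]. Our main new step is the proof that calibration converts the two-user bound $\omega_s$ into a bound for an arbitrary population.

## 2. A RECOMMENDATION ALGORITHM FOR ALL MIXTURE MODELS

Set

$$\nu=\frac{\delta}{100Ns},\qquad \rho=\nu^5,\qquad r=\frac1{200s},\qquad A=(2k+3)^{\eta/3}.$$

Let $t$ be the least positive integer with $\rho^{-1/(2t)}\le A$. Put $n=(2k+3)^t$ and $\zeta=n^{-6}$. Then

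$$800^5\le1/\rho\le n\le(2k+3)\rho^{-3/(2\eta)}=(Ns/\delta)^{O(1/\eta)}.$$

We split the users into batches of size between $n^{100}$ and $2n^{100}$ and treat each batch separately. It is enough to prove the theorem for one batch, whose size we now call $M$. We write $\langle F\rangle$ for the average of $F_u$ over the batch, and $\mu(E)$ for the fraction of users in a set $E$.

**Sketching the Users.** Form the matrix of empirical frequencies of the pair (first selection, second selection), and symmetrize it. Let $L$ be the span of its top $k$ eigenvectors and the all-ones vector. Let $\mathcal P$ be the polytope of distributions that lie in $L$.

The *sketch* $x_u$ is a member of $\mathcal P$ that maximizes the likelihood of the next $s_1=\lceil C_0\eta^{-1}ks\ln(ks/\delta)\rceil$ selections of $u$. Here $C_0$ is a large absolute constant.

One further selection of each user is held in reserve. A *test* is a function $T$ from users to $[-1,1]$. To estimate the vectors $\langle TP\rangle$ for a list of tests, we draw $n^{29}$ users uniformly with replacement. We then average $T_u$ times the indicator vector of the reserved selection of $u$.

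**The Case of Very Many Items.** If $N\ge(201s)^{k+1}$, we can afford to group the sketches directly. Choose a maximal set of sketches at pairwise $L_1$ distance more than $2r$. Assign each user to a chosen sketch within distance $2r$ of her own. For each resulting class $F$, estimate $\langle1_FP\rangle$ and recommend its largest coordinate to all of $F$.

The remaining steps are for the main case, $N<(201s)^{k+1}$.

**Cells and Tests.** We maintain a *prediction* $\hat P_u\in\mathcal P$ for each user, initially $x_u$. Let $i_u$ be the first index that maximizes $\hat P_u$, and let $R_u=P_u-\hat P_u$ be the unknown residual. The current predictions determine the following objects.

- *Features.* Take the coordinates of $x_u$ and $\hat P_u$ in an orthonormal basis of $L$, multiply by $N/\nu$, and round to integers. The result $z_u$ has at most $2k+2$ entries, each of absolute value at most $n$. Fixed linear maps recover $x_u$ and $\hat P_u$ from $z_u$ with $L_1$ error at most $\nu$. In Sections 2 and 3, a *polynomial* is a function of $u$ given by a polynomial of degree at most $t$ in $z_u$. There are at most $n$ monomials.
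- *Cells.* The *level* of $v\in[0,1]$ is the least power of two that is at least $\max(v,\nu)$. The cell $(i,j,\alpha,\beta)$ consists of the users for whom $i_u=i$, the level of $\hat P_u(i)$ is $\alpha$, and the level of $\hat P_u(i)-\hat P_u(j)$ is $\beta$. There are at most $\nu^{-4}$ cells. Each user lies in one cell for each $j$.
- *Cores.* Start with $S$ equal to a cell. While some $u\in S$ and some polynomial $Q$ satisfy $Q_u^2>n^4\langle1_SQ^2\rangle$, delete $u$ from $S$. What remains is the *core* of the cell.
- *Tests.* For each core $S$, choose an orthonormal basis $Q^1,Q^2,\dots$ of the polynomials restricted to $S$, for the inner product $\langle1_SQQ'\rangle$. The tests are all the functions $n^{-4}1_SQ^aQ^b$, together with the indicators of the sets $\{u:i_u=i\}$. They take values in $[-1,1]$, and there are at most $n^3$ of them.

**Making Recommendations.** In each round, compute the tests and estimate every $\langle TR\rangle=\langle TP\rangle-\langle T\hat P\rangle$ from a new draw of users. Suppose some test $T$ has an estimate $e$ with $\|e\|_2>3\zeta$. Then replace each $\hat P_u$ by the Euclidean projection of $\hat P_u+T_ue$ onto $\mathcal P$, and begin a new round. If there is no such test, or if $n^{12}$ rounds have passed, stop and recommend $i_u$ to $u$.

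**Overview of Analysis.** The final predictions may be far from the true utilities, and need not lie in $K$. Section 3 shows that they nevertheless pair up with the truth. For any group of users in a core that is not too small, adding a common vector to the group's true total and to its predicted total turns the two into twins, up to scaling and a small error. The common vector has at most $A$ times the group's mass. Section 4 shows that if the recommendations were poor, these pairs could be combined into twins that violate the bound $\omega_s$.

## 3. ANALYSIS: FROM CALIBRATION TO TWINS

We use standard facts about $H$. It is a metric. Its square is homogeneous, jointly convex, and at most $\frac12\|a-b\|_1$. For distributions, $1-H^2=\sum_i\sqrt{a(i)b(i)}$ and $\|a-b\|_1\le2\sqrt{1-(1-H^2)^2}$. In particular, $s$-twins satisfy $\|a-b\|_1\le1/\sqrt s$.

Call $u$ *covered* if $P_u$ is within Euclidean distance $n^{-20}$ of $L$. Call $u$ *accurate* if $H^2(P_u,x_u)\le r$. Let $P^\circ_u$ be the Euclidean projection of $P_u$ onto $\mathcal P$.

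LEMMA 3.1. *With probability at least $1-1/n$, all but an $n^{-8}$ fraction of the users are covered, and $\langle\|P-P^\circ\|_2\rangle\le\zeta/2$. Given $L$, each covered user is inaccurate with probability at most $\delta$, and at most $n^{-7}$ in the main case.*

*Proof.* The matrix of pair frequencies has expectation $\Sigma=\langle PP^{\mathsf T}\rangle$, which has rank at most $k$. Its expected squared Frobenius error is at most $1/M$. So with probability at least $1-1/n$, its error in operator norm is at most $n^{-49}$. Weyl's inequality then gives $v^{\mathsf T}\Sigma v\le2n^{-49}$ for every unit vector $v\perp L$. The mean squared distance from $P_u$ to $L$ is therefore at most $2Nn^{-49}\le n^{-48}$. Markov's inequality bounds the uncovered fraction by $n^{-8}$.

For a covered user, project $P_u$ onto $L$, add $n^{-20}$ to every entry, and normalize. The result $\bar P\in\mathcal P$ satisfies $\bar P\ge(1-n^{-19})P_u$ entrywise, so $\|\bar P-P_u\|_1\le2n^{-19}$. Hence $\langle\|P-P^\circ\|_2\rangle\le2n^{-19}+2n^{-8}\le\zeta/2$.

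Let $\kappa=\dim L\le k+1$. By Auerbach's lemma, $L$ has a basis $v_1,\dots,v_\kappa$ of vectors of unit $L_1$ norm in which every point of $\mathcal P$ has coordinates in $[-1,1]$. Cover this cube by at most $(12\kappa/r^2)^\kappa$ boxes of side $r^2/(4\kappa)$.

Consider a box that contains some $p\in\mathcal P$ with $H^2(p,P_u)>r$. Every point of the box is entrywise at most $p^+=p+\frac{r^2}{4\kappa}\sum_a|v_a|$. By Cauchy–Schwarz,

$$\sum_i\sqrt{p^+(i)P_u(i)}\le(1-r)+r/2 .$$

If $x_u$ lies in this box, then its likelihood is at least that of $\bar P$. So the product of the ratios $p^+(i)/P_u(i)$ over the $s_1$ selections is at least $(1-n^{-19})^{s_1}$. Markov's inequality, applied to the square root of this product, bounds the probability by $(1-r/2)^{s_1}(1-n^{-19})^{-s_1/2}\le e^{-rs_1/4}$.

A union bound over boxes gives $(12\kappa/r^2)^\kappa e^{-rs_1/4}$. In the main case $\ln n=O(\eta^{-1}k\ln(ks/\delta))$, so both claimed bounds hold once $C_0$ is large. ■

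LEMMA 3.2. *Given the sketches, with probability at least $1-1/n$ every estimate has Euclidean error at most $\zeta/2$. If also $\langle\|P-P^\circ\|_2\rangle\le\zeta/2$, then in the main case the final predictions satisfy $\|\langle TR\rangle\|_2\le4\zeta$ for all of their tests.*

*Proof.* Suppose first that every draw of a user produced a new independent selection. Each estimate would then have mean squared error at most $n^{-29}$, conditionally on earlier rounds. There are at most $n^{15}$ estimates, so all are within $\zeta/2$ except with probability $4n^{-2}$. The actual process can be coupled to agree with this one until some user is drawn twice. That has probability at most $n^{82}/M\le n^{-18}$.

On the good event, the vector $e$ used in an update is within $\zeta$ of $\langle T(P^\circ-\hat P)\rangle$. Projection onto $\mathcal P$ does not increase the distance to $P_u^\circ$. So the update lowers $\langle\|P^\circ-\hat P\|_2^2\rangle$ by at least

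$$2\|e\|_2(\|e\|_2-\zeta)-\|e\|_2^2\ge3\zeta^2 .$$

This potential starts at no more than 2. The algorithm therefore reaches a round with no violated test before the limit of $n^{12}$ rounds. ■

LEMMA 3.3. *Passing from a cell to its core takes polynomial time and deletes at most $\rho M$ users.*

*Proof.* Let $\Phi_u$ be the integer vector of monomials of $z_u$, and let $G_S=\sum_{u\in S}\Phi_u\Phi_u^{\mathsf T}$. A user can be deleted exactly when $\Phi_u^{\mathsf T}G_S^+\Phi_u>n^4/M$, where $G_S^+$ is the pseudoinverse.

A deletion either lowers the rank of $G_S$ or multiplies the product of its nonzero eigenvalues by $1-\Phi_u^{\mathsf T}G_S^+\Phi_u\le e^{-n^4/M}$. Up to sign, that product is a coefficient of the characteristic polynomial, so it is a positive integer. It is at most $(\operatorname{tr}G_S)^n\le n^{(2t+102)n}$. The rank drops at most $n$ times. Since $t\le\ln n$, the number of deletions is at most

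$$n+n\cdot\frac M{n^4}\cdot(2t+102)\,n\ln n\le\frac Mn\le\rho M.\qquad■$$

In the main case, call a run *good* if at most an $n^{-5}$ fraction of the users are inaccurate and the final tests satisfy $\|\langle TR\rangle\|_2\le4\zeta$. By Lemmas 3.1 and 3.2 and Markov's inequality, a run is good with probability at least $1-3/n$.

Call a pair $(y,y')$ of nonnegative vectors *linked* if there are $s$-twins $a,b$ and a number $m\ge0$ with

$$\|y-ma\|_\infty\le3\nu m,\qquad\|y'-mb\|_\infty\le3\nu m .$$

Since $K$ and $H^2$ are convex, nonnegative combinations of linked pairs are linked. If $(y,y')$ is linked, then so are $(y',y)$ and $(y,y)$.

LEMMA 3.4. *In a good run, let $E$ be a subset of a final core $S$, with $\mu(E)\ge\rho$. There is a function $w\ge0$, supported on $S$ and with $\langle w\rangle=A\mu(E)$, such that for $B=\langle w\hat P\rangle$ the pair*

$$\big(\langle1_EP\rangle+B,\ \langle1_E\hat P\rangle+B\big)$$

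*is linked.*

*Proof.* Let $\mathcal S$ be the cone of functions of the form $1_S\cdot(\text{a sum of squares of polynomials})$. Every $w\in\mathcal S$ satisfies

$$\max_uw_u\le n^4\langle w\rangle,\qquad\|\langle wR\rangle\|_2\le\nu\langle w\rangle.\tag{1}$$

The first bound is the defining property of a core. For the second, expand $Q=\sum_ac_aQ^a$ on $S$. The tests give $\|\langle1_SQ^2R\rangle\|_2\le4\zeta n^4(\sum_a|c_a|)^2\le4\zeta n^5\langle1_SQ^2\rangle$, and $4\zeta n^5\le\nu$.

1. We first match the features. The set $\mathcal Z=\{\langle wz\rangle:w\in\mathcal S,\ \langle w\rangle=1\}$ is a linear image of the positive semidefinite matrices of trace one, so it is compact and convex. We claim that $\bar z=\langle1_Ez\rangle/\mu(E)$ lies in $(1+A)\mathcal Z-A\mathcal Z$.

If not, separation gives an affine function $\ell$ that maps $\mathcal Z$ onto an interval $[-\lambda,\lambda]$ and has $\ell(\bar z)>(1+2A)\lambda$. Regard $\ell$ as the function $u\mapsto\ell(z_u)$. Then $|\langle1_SQ^2\ell\rangle|\le\lambda\|Q\|^2$ for every polynomial $Q$, where $\|Q\|^2=\langle1_SQ^2\rangle$. By polarization, $|\langle1_SQQ'\ell\rangle|\le\lambda\|Q\|\|Q'\|$.

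Taking $Q=\ell^j$ and $Q'=\ell^{j-1}$ gives $\|\ell^j\|\le\lambda\|\ell^{j-1}\|$ for $1\le j\le t$. Thus $\langle1_S\ell^{2t}\rangle\le\lambda^{2t}$. Jensen's inequality on $E$ now gives $\ell(\bar z)\le\rho^{-1/(2t)}\lambda\le A\lambda$, a contradiction.

Multiplying the claim by $\mu(E)$, we obtain $w,w'\in\mathcal S$ such that

$$\langle w\rangle=A\mu(E),\qquad\langle w'\rangle=m:=(1+A)\mu(E),\qquad\langle(1_E+w)z\rangle=\langle w'z\rangle.$$

The features determine the sketches and predictions up to rounding. Hence

$$\|\langle(1_E+w-w')x\rangle\|_1\le2\nu m,\qquad\|\langle(1_E+w-w')\hat P\rangle\|_1\le2\nu m.\tag{2}$$

2. We next produce the twins. Define $a,b\in K$ by $ma=\langle(1_E+w)P\rangle$ and $mb=\langle w'P\rangle$. Let $v$ be either $1_E+w$ or $w'$. By (1) and $m\ge1/n$, we have $\max_uv_u\le2n^4m$. Convexity gives

$$H^2(\langle vP\rangle,\langle vx\rangle)\le\langle vH^2(P,x)\rangle\le rm+2n^4m\cdot n^{-5}\le2rm.$$

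By (2), the two vectors $\langle vx\rangle$ are at squared Hellinger distance at most $\nu m\le2rm$. The triangle inequality gives $H^2(a,b)\le18r\le1/(8s)$.

3. Finally, $ma-(\langle1_EP\rangle+B)=\langle wR\rangle$, and

$$mb-(\langle1_E\hat P\rangle+B)=\langle w'R\rangle+\langle(w'-1_E-w)\hat P\rangle.$$

By (1) and (2), both differences have $L_\infty$ norm at most $3\nu m$. ■

The set $E$ in this lemma may depend on the hidden $P_u$. The algorithm never has to find it.

## 4. ANALYSIS: FROM TWINS TO UTILITY

Recall that $\varepsilon=\omega_s+\delta\le\frac34$, and let $J=\lceil\log_2(1/\varepsilon)\rceil$. For an item $i$, the *regret* of $i$ at $v\in\mathbb R^N$ is

$$h_i(v)=g(v)-v(i).$$

This function is nonnegative, convex and positively homogeneous, and hence subadditive. In the next three lemmas we fix $i$ and write $h=h_i$.

LEMMA 4.1. *If $(y,y')$ is linked and $y+y'=v+v'$ for some $v,v'\in\mathbb R^N$, then*

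$$h(y)+h(y')\le h(v)+h(v')+\varepsilon\,(g(y)+g(y')).$$

*Proof.* Let $a,b,m$ witness the link, and let $G=g(y)+g(y')$. Then $G\ge2m/N-6\nu m\ge m/N$. Therefore

$$h(y)+h(y')-h(y+y')=G-g(y+y')\le\omega_s(G+6\nu m)+12\nu m\le\varepsilon G.$$

Subadditivity gives $h(y+y')\le h(v)+h(v')$. ■

Regret can disappear when vectors are added, because different items may beat $i$ in different summands. The next lemma shows that little disappears if each summand is linked to a vector at which $i$ is best.

LEMMA 4.2. *Let $(b_j,a_j)$ be finitely many linked pairs with $h(a_j)=0$. Suppose that the $b_j$ span a space of dimension at most $2k+1$. Then*

$$\sum_jh(b_j)\le h\Big(\sum_jb_j\Big)+O(\varepsilon J\log2k)\sum_j\big(g(a_j)+g(b_j)\big).$$

*Proof.* First take two pairs, and let $G=\sum_{j=1,2}(g(a_j)+g(b_j))$. For $0<\tau\le\frac12$, the pair $(b_1+\tau a_2,\ a_1+\tau a_2)$ is linked, and its sum is $(b_1+2\tau a_2)+a_1$. By Lemma 4.1,

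$$h(b_1+\tau a_2)\le h(b_1+2\tau a_2)+\varepsilon G.$$

Since $a_2\ge0$, we also have $h(b_1)\le h(b_1+2^{-J}a_2)+2^{-J}g(a_2)$. Doubling $J$ times gives $h(b_1)\le h(b_1+a_2)+(J+1)\varepsilon G$. In the same way, $h(b_2)\le h(a_1+b_2)+(J+1)\varepsilon G$.

The pair $(b_1+a_2,\ a_1+b_2)$ is linked, its sum is $(b_1+b_2)+(a_1+a_2)$, and $h(a_1+a_2)=0$. One more use of Lemma 4.1 gives

$$h(b_1)+h(b_2)\le h(b_1+b_2)+(2J+3)\varepsilon G.$$

In general, apply Carathéodory's theorem for cones to the vectors $(b_j,\ h(b_j),\ g(a_j)+g(b_j))$. It lets us rescale the pairs so that at most $2k+3$ are nonzero, without changing any of the three sums in the statement. Now add the pairs two at a time along a balanced binary tree. Each merged pair satisfies the hypotheses. Since $g$ is subadditive, each of the $O(\log2k)$ levels costs at most $(2J+3)\varepsilon\sum_j(g(a_j)+g(b_j))$. ■

The common vector $B$ in Lemma 3.4 could also hide regret. The next lemma controls this by following a slope of $h$ from near $p$ out to $p+B$, jumping between linked points on the way.

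LEMMA 4.3. *Let $p$ be a nonnegative multiple of a point of $K$. Suppose that $(p+B,\ p+B-V)$ is linked and $h(B)=0$. Put $G=g(p)+g(p+B)+g(p+B-V)$. Then for $0<\sigma\le1$ and $0<d\le\frac12$,*

$$h(p+d\sigma B)-h(p-\sigma V)\le2\sigma\,h(p+B)+4\varepsilon G/d^2 .$$

*Proof.* Let $y_\tau=p+\tau B$ and $y'_\tau=y_\tau-\tau V$. For $0\le\tau\le1$, the pair $(y_\tau,y'_\tau)$ is a convex combination of $(p,p)$ and the given pair. So it is linked, and $g(y_\tau)+g(y'_\tau)\le2G$.

Let $U=V+dB$, so that $y'_\tau+\tau U=y_{(1+d)\tau}$. Define the slope

$$D(\tau)=\frac{h(y'_\tau+\tau U)-h(y'_\tau)}\tau .$$

For $0<\lambda\le\tau\le1$, Lemma 4.1 and then convexity give

$$\frac{h(y_\tau)-h(y_\tau-\lambda U)}\lambda\le\frac{h(y'_\tau+\lambda U)-h(y'_\tau)}\lambda+\frac{2\varepsilon G}\lambda\le D(\tau)+\frac{2\varepsilon G}\lambda.\tag{3}$$

Let $\tau_j=d\sigma(1+d)^j$, and let $\tau_\ell$ be the last of these that is at most 1. We have $y_{\tau_0}-\sigma U=p-\sigma V$ and $\tau_0\le\sigma$. By convexity and (3),

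$$\frac{h(p+d\sigma B)-h(p-\sigma V)}\sigma\le\frac{h(y_{\tau_0})-h(y_{\tau_0}-\tau_0U)}{\tau_0}\le D(\tau_0)+\frac{2\varepsilon G}{\tau_0}.$$

For $j<\ell$, inequality (3) with $\tau=\tau_{j+1}$ and $\lambda=\tau_j$ reads $D(\tau_j)\le D(\tau_{j+1})+2\varepsilon G/\tau_j$. At the last step $\tau_{\ell+1}>1$ and $h(B)=0$, so

$$D(\tau_\ell)\le h(p+\tau_{\ell+1}B)/\tau_\ell\le2h(p+B).$$

The error terms add up to at most $(2+1/d)\,2\varepsilon G/\tau_0\le4\varepsilon G/(d^2\sigma)$. Multiplying by $\sigma$ completes the proof. ■

**Proof of Theorem 1.1.** The bounds on users, history length and time follow from Section 2 and Lemma 3.3. Write $\mathrm{opt}=\langle g(P)\rangle\ge1/N$, and note that $\nu\le\varepsilon\cdot\mathrm{opt}$. The failure events of Section 3 have total probability at most $3/n\le\delta$, so they add at most $\delta$ to the loss.

*The case $N\ge(201s)^{k+1}$.* A volume comparison in $L$ shows that there are at most $(1+1/r)^{k+1}\le N$ classes. Two accurate users in one class are at Hellinger distance at most $4\sqrt r$, so they are $s$-twins.

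Let $F'$ be the set of accurate users in a class $F$, and let $\bar P$ be their mean. By convexity, each pair $(P_u,\bar P)$ with $u\in F'$ is linked. Apply Lemma 4.2 with $i$ a best item for $\bar P$. It gives

$$\langle1_{F'}g(P)\rangle\le g(\langle1_{F'}P\rangle)+O(\varepsilon J\log2k)\,\langle1_{F'}g(P)\rangle.$$

The item recommended to $F$ earns at least $g(\langle1_FP\rangle)-\zeta\ge g(\langle1_{F'}P\rangle)-\zeta$. By Lemma 3.1, inaccurate users contribute at most $n^{-8}+\delta\cdot\mathrm{opt}$ to $\mathrm{opt}$ in expectation. Summing over the classes, the loss is $O(\varepsilon J\log2k)$, which is within the claimed bound.

*The main case.* Fix a good run. The indicator tests give

$$\langle g(\hat P)\rangle\le\mathrm{opt}+4N\zeta\le2\,\mathrm{opt}.$$

We follow each user's regret along the segment from the truth to the prediction:

$$\phi_u(\sigma)=h_{i_u}(P_u-\sigma R_u),\qquad\Delta_u(\sigma)=\phi_u(\sigma/2)-\phi_u(\sigma).$$

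On $[0,1]$ the function $\phi_u$ is convex, takes values in $[0,1]$, and vanishes at 1. So it is nonincreasing and $\Delta_u\ge0$. Our goal is to bound $\langle\phi(0)\rangle$. Fix $\sigma\in(0,1]$.

1. We divide the users into groups. Let $j_u$ maximize $P_u-\frac\sigma2R_u$, and put $f_u(v)=v(j_u)-v(i_u)$. Then

$$f_u(\hat P_u)+(1-\tfrac\sigma2)f_u(R_u)=f_u(P_u-\tfrac\sigma2R_u)=\phi_u(\sigma/2)\ge0.$$

We also have $f_u(\hat P_u)\le0$ and $f_u(P_u-\frac\sigma4R_u)\le\phi_u(\sigma/4)$. It follows that

$$0\le-f_u(\hat P_u)\le f_u(R_u)\le\frac{4\Delta_u(\sigma/2)}\sigma,\qquad f_u(P_u)\ge\phi_u(\sigma/2).\tag{4}$$

The *group* of the cell $(i,j,\alpha,\beta)$ is the set of users in its core with $j_u=j$. The groups are disjoint. Discard the users who are in no group, and all groups with $\mu(E)<\rho$. By Lemma 3.3, the discarded fraction is at most $2\rho\nu^{-4}=2\nu$.

2. Consider a remaining group $E$, with cell $(i,j,\alpha,\beta)$. Write $h=h_i$, and write $f$ for the functional $f_u$ that its users share. Let $p=\langle1_EP\rangle$ and $V=\langle1_ER\rangle$, and take $w$ and $B$ from Lemma 3.4. The pair $(p+B,\ p+B-V)$ is linked. Both $B$ and $p+B-V$ are nonnegative combinations of predictions that are maximized at $i$, so

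$$h(B)=h(p+B-V)=0.$$

All users in the cell have the same levels. Together with (4), this gives

$$g(B)\le\alpha A\mu(E)\le2A\langle1_Eg(\hat P)\rangle,\tag{5}$$

$$-f(B)\le\beta A\mu(E)\le A\big\langle1_E\big(8\Delta(\sigma/2)/\sigma+2\nu\big)\big\rangle.$$

Take $d=1/(16A)$. Since $h\ge f$,

$$h(p+d\sigma B)\ge\big\langle1_E\big(\phi(\sigma/2)-\tfrac12\Delta(\sigma/2)-\nu\big)\big\rangle.$$

Subadditivity gives $h(p-\sigma V)\le\langle1_E\phi(\sigma)\rangle$. Let $G_E$ be the quantity $G$ of Lemma 4.3. That lemma now yields

$$\langle1_E\Delta(\sigma)\rangle\le\tfrac12\langle1_E\Delta(\sigma/2)\rangle+\nu\mu(E)+2\sigma\,h(p+B)+1024A^2\varepsilon G_E.\tag{6}$$

3. We sum (6) over the groups, writing $p_E,B_E,V_E$ for their vectors. By (5), $\sum_EG_E=O(A\cdot\mathrm{opt})$.

For each item $i$, apply Lemma 4.2 to the pairs $(p_E+B_E,\ p_E+B_E-V_E)$ of the groups that are recommended $i$. These vectors lie in $\operatorname{span}(K)+L$, which has dimension at most $2k+1$. Summing over these groups only, we have

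$$h_i\Big(\sum_E(p_E+B_E)\Big)\le h_i\Big(\sum_EV_E\Big)\le2\Big\|\sum_EV_E\Big\|_\infty\le2(4\zeta+\mu_i).$$

Here $\mu_i$ is the fraction of users who have $i_u=i$ and were discarded, and the last step uses the indicator test for $i$. These bounds add up to at most $6\nu$ over all $i$. Lemma 4.2 therefore shows that the terms $h(p+B)$ in (6) add up to $O(A\varepsilon J\log2k)\cdot\mathrm{opt}$.

The discarded users contribute at most $2\nu$ to $\langle\Delta(\sigma)\rangle$. Hence

$$\langle\Delta(\sigma)\rangle\le\tfrac12\langle\Delta(\sigma/2)\rangle+O\big(A^3+\sigma AJ\log2k\big)\,\varepsilon\cdot\mathrm{opt}.$$

4. Sum this over $\sigma=1,\frac12,\dots,2^{1-J}$. Both sums of $\Delta$ telescope, and we get

$$\langle\phi(2^{-J})\rangle\le\tfrac12\langle\phi(0)\rangle+O\big(A^3+A\log2k\big)\,J\varepsilon\cdot\mathrm{opt}.$$

Subadditivity gives $\phi_u(0)\le\phi_u(\sigma)+\sigma h_{i_u}(R_u)\le\phi_u(\sigma)+\sigma(g(P_u)+g(\hat P_u))$. So $\langle\phi(0)\rangle\le\langle\phi(2^{-J})\rangle+3\varepsilon\cdot\mathrm{opt}$. Rearranging,

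$$\langle\phi(0)\rangle=O\big(A^3+A\log2k\big)\,J\varepsilon\cdot\mathrm{opt}=O\big(\eta^{-1}k^\eta\varepsilon\log(2/\varepsilon)\big)\cdot\mathrm{opt}.\qquad■$$

## 5. THE PARAMETER $\omega_s$ AND LOWER BOUNDS

**Twins are an obstacle.** We first prove the converse and the characterization.

*Proof of Proposition 1.2.* Let $a,b$ attain $\omega_s$, and give each user one of the two, independently and uniformly. Write $a^s,b^s$ for the laws of their histories. We have $1-H^2(a^s,b^s)\ge(1-\frac1{8s})^s\ge\frac78$, and hence $\sum_X\min(a^s(X),b^s(X))\ge\frac12$.

Fix a user, and condition on the other histories and on the algorithm's coins. Her recommendation is now a function $i(X)$ of her history. Her expected regret is

$$\tfrac12\sum_X\big[a^s(X)h_{i(X)}(a)+b^s(X)h_{i(X)}(b)\big]\ge\tfrac14\big(g(a)+g(b)-g(a+b)\big).$$

This is $\omega_s/2$ times her expected contribution to $\mathrm{OPT}$. So some population has loss at least $\omega_s/2$. ■

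*Proof of Corollary 1.3.* Under (a), Proposition 1.2 gives $\omega_{s(k,\gamma)}\le2\gamma$, and (b) follows. With $\eta=1$, Theorem 1.1 gives loss $O(k\sqrt{\omega_s+\delta})$, so (b) implies (c). Clearly (c) implies (a). For the last claim, run the algorithm with $\delta=c(\gamma/k)^2$ and $s=s(k,\delta)$, where $c$ is a small absolute constant. ■

**Comparison with $\mathcal W$ and $\Gamma$.** Let $w_+$ and $w_-$ be the largest and smallest of the clusters' top weights. For twins $a,b$ we have

$$g(a)+g(b)-g(a+b)\le\|a-b\|_\infty\le w_+\|a-b\|_1/\Gamma.$$

Also $g\ge w_-/k$ on $K$. Hence $\omega_s\le k\mathcal W/(2\Gamma\sqrt s)$. Theorem 1.1 thus gives polynomial bounds for the question on unknown clusters that closes [15], with no condition on the users.

To see that neither parameter is needed, take two special items and three large blocks of light items. Fix any $\Lambda>0$ and a sufficiently small $\sigma>0$. There are four clusters $(c,y)$, with $c\in\{1,2\}$ and $y\in\{0,\Lambda\}$. Cluster $(c,y)$ gives special item $j$ the weight $\sigma(y+1_{j=c})$. It spreads weight $\frac12$ over block $c$ and the remainder over block 3.

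Here $\Gamma=0$ and $\mathcal W=\Lambda+1$. When $\sigma\Lambda s$ is small, a history says almost nothing about $y$, so the utilities cannot be estimated. But the shares that two twins place on $c=1$ differ by at most $1/\sqrt s$, and it follows that $\omega_s\le1/\sqrt s$.

**Equal history lengths.** Theorem 1.1 uses longer histories than its competitor. The following bound converts that difference into a factor in the loss.

PROPOSITION 5.1. *For every integer $\lambda\ge1$, we have $\omega_s\le2\lambda^2\omega_{\lambda s}$.*

*Proof.* Let $v_0,\dots,v_{2\lambda}$ be equally spaced from $a$ to $b$, where $a,b$ are $s$-twins. By convexity of $H^2$, the points $v_{j-1}$ and $v_{j+1}$ are $\lambda s$-twins. So each second difference of $g(v_j)$ is at most $2\omega_{\lambda s}\max(g(a),g(b))$. The quantity $g(a)+g(b)-g(a+b)$ is the sum of these second differences with weights $\min(j,2\lambda-j)$, and the weights total $\lambda^2$. ■

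So against a competitor with the *same* history length, our loss is within a factor $k^{2+\eta}$ of the best possible, apart from logarithms and the term involving $\delta$.

**The factor $k^\eta$.** In the hard instances, each special item's utility is close to the average of a few observable coordinates. Low moments reveal nothing about which coordinates these are. The notation below is independent of Sections 2–4.

*Proof of Theorem 1.4.* Let $m=16C(C+3)+4$, let $d$ be a large integer, and put

$$\theta=d^{-1/3},\qquad q=d^{2m},\qquad D=d^{20m^2},\qquad k=D^2,\qquad\sigma=k^{-C-1}.$$

Write $\chi_T(x)=\prod_{i\in T}x_i$. We describe each population by a finitely supported distribution, which finite sets of users approximate arbitrarily well.

1. *One block.* Let $Y=\{0,\theta/m,\dots,\theta\}$. Lagrange interpolation gives numbers $\ell(y)$, with $|\ell(y)|\le(m/\theta)^m$, such that $F(1)=\sum_{y\in Y}\ell(y)F(y)$ for every polynomial $F$ of degree at most $m$.

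Define a law on $\{\pm1\}^d\times[0,1]$ as follows. The point $(\mathbf 1,1)$ has probability $1/q$. A point $(x,y)$ with $y\in Y$ has probability

$$2^{-d}\Big(\frac{1-1/q}{m+1}-\frac{\ell(y)}q\sum_{1\le|T|\le m}\chi_T(x)\Big).$$

The sum has at most $d^m$ terms, so for large $d$ the parenthesis lies in $[0,2/(m+1)]$. The probabilities total 1. By orthogonality of the characters,

$$\mathbb E[F(y)\chi_T(x)]=0\qquad\text{whenever }\deg F\le m\text{ and }1\le|T|\le m.\tag{7}$$

Let $b$ be the mean of the entries of $x$. By Hoeffding's inequality, $|y-b|\le2\theta$ except with probability $4e^{-d^{1/3}/2}$.

2. *Many blocks.* Take $q$ independent blocks and consider the law of $(b,y)=(b_j,y_j)_{j\le q}$. By Carathéodory's theorem, we may replace it by a law with support of size at most $(q(d+1)(m+2))^{2m}+2\le D/2$. We can do so while preserving every marginal on $2m$ blocks, and also the probability that some $y_j=1$, which is at least $1-1/e$.

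Given $(b,y)$, draw each block's signs independently and uniformly, subject to having mean $b_j$. Any $2m$ blocks are then still independent, each with the law of step 1. Place the $qd$ signs among $D$ coordinates by an injection $\iota$, and fill the other coordinates with independent uniform signs. This gives a law $\mathcal D_\iota$ of $(x,y)\in\{\pm1\}^D\times[0,1]^q$.

The population of instance $\iota$ is $\mathcal D_\iota$ conditioned on $|y_j-b_j|\le2\theta$ for all $j$. For large $d$, this conditioning changes the mean of any $[-1,1]$-valued function by at most $D^{-m}$.

3. *The model.* For $x\in[-2D,2D]^D$ and $y\in[0,1]^q$, define a distribution $P(x,y)$, affine in $(x,y)$. Item 0 has weight $\sigma\sqrt\theta$, and special item $j\in\{1,\dots,q\}$ has weight $\sigma y_j$. The remaining items form bundles of $k^{C+2}$ items each, with equal weights within a bundle:

- for each coordinate $i$, two bundles of total weights $(1\pm x_i/(2D))/(4D)$;
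- a slack bundle of weight $\sigma\sum_j(1-y_j)$;
- one bundle holding the remaining weight, which is constant.

Thus $k\le N\le k^{C+3}$, and every item in a bundle is lighter than item 0.

Let $\bar x(b)$ equal $b_j$ on block $j$ and zero outside the blocks. Let $\Pi$ be the orthogonal projection onto the vectors that sum to zero on every block. The clusters are the distributions $P(\bar x(b)\pm D\,\Pi e_i,\ y)$, where $e_i$ ranges over the $D$ coordinate vectors and $(b,y)$ over the conditioned support. There are at most $k$ of them. Every user is a mixture of clusters, because

$$x=\frac1D\sum_i\big(\bar x(b)+x_iD\,\Pi e_i\big).$$

Every point of $K$ has the form $P(x,y)$, with each $y_j$ within $2\theta$ of the mean of $x$ on block $j$. Suppose that $P(x,y)$ and $P(x',y')$ are $16k^2$-twins. Their $L_1$ distance is at most $1/(4D^2)$, so $\|x-x'\|_1\le1$. Hence $|y_j-y'_j|\le4\theta+1/d\le5\theta$ for all $j$. Since $g\ge\sigma\sqrt\theta$ on $K$, we get $\omega_{16k^2}\le3\sqrt\theta$.

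4. *Hiding the blocks.* Let $\mathcal D_0$ give $y$ its law under $\mathcal D_\iota$, which does not depend on $\iota$, and make $x$ uniform and independent of $y$. Let $\Phi(x,y)=\sum_T\Phi_T(y)\chi_T(x)$ take values in $[-1,1]$ and have degree at most $m$ in $y$. We claim that for a uniformly random $\iota$,

$$\mathbb E_\iota\big|\mathbb E_{\mathcal D_\iota}\Phi-\mathbb E_{\mathcal D_0}\Phi\big|\le D^{-m/4}.\tag{8}$$

The term $T=\emptyset$ cancels. Sets $T$ not contained in the image of $\iota$ contribute zero. So do sets with $1\le|T|\le m$, by (7) and the independence of any $2m$ blocks.

Now fix $y$ and $j>m$. The image of $\iota$ has at most $(qd)^j$ subsets of size $j$. It contains a given set of that size with probability at most $(qd/D)^j$. By Cauchy–Schwarz and Parseval,

$$\mathbb E_\iota\sum_{T\subseteq\operatorname{im}\iota,\ |T|=j}|\Phi_T(y)|\le(qd)^{j/2}(qd/D)^{j/2}\le D^{-j/4}.$$

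Summing over $j>m$ and averaging over $y$ proves (8).

5. *The queries.* Call a selection *rare* if it is a special item or lies in the slack bundle. This has probability $\sigma q$ for every user. So a history contains $m$ or more rare selections with probability at most $(q/k)^m\le D^{-m}$.

If we set a query to zero on such histories, its mean given $(x,y)$ has degree less than $m$ in $y$. By (8), the true value of a fixed query therefore differs from its value under $\mathcal D_0$ by at most $2D^{-m/4}$, on average over $\iota$.

Fix the algorithm's coins and answer its queries according to $\mathcal D_0$. This determines the queries and an output rule $\pi$. By Markov's inequality, all these answers are valid for instance $\iota$ except with probability $2N^{2C}D^{-m/4}\le2/D$.

The utility of $\pi$ for user $(x,y)$ is at most $\sigma(\sqrt\theta+q/k+\Phi(x,y))$, where

$$\Phi(x,y)=\sum_{j=1}^qy_j\Pr[\pi\text{ outputs }j\text{ and no selection is rare}].$$

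These probabilities depend only on $x$. So $\Phi$ is linear in $y$, and $\mathbb E_{\mathcal D_0}\Phi\le\max_j\mathbb Ey_j\le\theta+1/q$.

Apply (8) again, and allow utility $\sigma$ per user when the answers are invalid. For large $d$, the utility per user is then at most $2\sigma\sqrt\theta$, on average over $\iota$ and the coins. Every instance has $\mathrm{OPT}$ at least $\sigma/2$ per user. So some instance has loss at least $1-4\sqrt\theta$. Since $\sqrt\theta=k^{-1/(240m^2)}$, the theorem holds with $c=1/(300m^2)$. ■

Two questions remain open. We do not know whether the factor $\log(2/\varepsilon)$ in Theorem 1.1 is necessary. We also do not know whether a universal algorithm can work with $N\cdot\mathrm{poly}(k,s,1/\delta,\log N)$ users.
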